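\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{d_{kl}}

\begin{document}

\title{A Short Regret Analysis of Pareto Generic UCB for Stationary and Piecewise-Stationary Multi-Objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two regret theorems of Rezaei Balef and Maghsudi for the Pareto generic upper confidence bound (UCB) policy. Our analysis rests on one lemma, proved by summing a ratio of binomial probabilities. It gives their piecewise-stationary theorem for every admissible distance and every change detector. Their stationary theorem cannot be proved as printed, because it is false: with the Kullback--Leibler distance, it fails on every instance with two arms, two objectives, means in $(0,1)$, and a positive gap. We prove the corrected theorem, in which the smallest distance over the objectives replaces the largest. The claimed $O(\log\log T)$ remainder holds when the distance is regular and one objective attains this minimum, and ties cost $O(\sqrt{\log T})$. Counterexamples show that each of these changes is needed.
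\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a multi-objective multi-armed bandit (MoMAB) problem, an agent repeatedly plays one of several arms and observes a random reward vector. In each round it loses the distance between the mean of that arm and the Pareto front. In the piecewise-stationary version, the means jump at unknown breakpoints.

In \cite{DN}, the authors introduce this notion of regret and the Pareto UCB1 policy. In \cite{RM}, Rezaei Balef and Maghsudi combine that policy with the generic index of \cite{UCBoost}, which extends kl-UCB \cite{GC}. They restart it whenever a change detector fires, in the spirit of \cite{LLS}. They state a stationary regret bound, argued through two lemmas on vector-valued deviations, and deduce a piecewise-stationary bound. Later work treats different multi-objective policies \cite{GX} and restarts with forced exploration \cite{HGBV}. We know of no other proof of the theorems of \cite{RM}.

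For a single objective, the shortest analyses of kl-UCB that we know are those of Honda \cite{Honda} and of \cite[Ch.~10]{LS}. Both bound how long the index of the best arm can stay $\epsilon$ below its mean. They identify the leading term, but do not reach an $O(\log\log T)$ remainder. Remainders of that order are known for related policies, in more general models, through much longer arguments \cite[Thm.~5]{HT}, \cite{GHMS}. These let $\epsilon$ shrink and compare the empirical divergence with a random walk.

We take the waiting-time idea from \cite{Honda}, which is the closest earlier proof, and the random walk from \cite{HT}. Two steps shorten the argument. First, we bound the waiting time directly by a sum of likelihood ratios, using the basic identity of the method of types \cite[Ch.~11]{CT}. This replaces the tail bound and the integration by parts in \cite{Honda}. Second, the resulting coarse bound shows that the $n$-th play of a bad arm comes exponentially late. The same lemma can therefore be used again with $\epsilon=1/n$, which gives the remainder. We need no vector-valued, maximal, or self-normalized inequality. The coarse bound also holds at all horizons simultaneously, so it applies directly at random restart times.

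We prove \cite[Thm.~2]{RM} in full, including its hypothesis of logarithmic stationary regret. We prove \cite[Thm.~1]{RM} only in corrected form, and \textbf{Section~\ref{sec:counter}} shows that the printed form is false. The upper bounds do not depend on that section.

\section{Pareto Generic UCB Policy for MoMAB}
We begin with the stationary problem, with $K\ge2$ arms and $D$ objectives. Arm $i$ yields i.i.d.\ rewards in $\{0,1\}^D$ with mean $\vec\mu_i$. As in \cite{RM}, the objectives are independent, although our upper bounds do not use this.

\begin{definition} (Dominance)
We write $\vec\mu\succ\vec\nu$ if $\vec\mu\ne\vec\nu$ and $\mu^j\ge\nu^j$ for all $j$. Otherwise we write $\vec\mu\nsucc\vec\nu$.\footnote{This is the standard meaning \cite{DN}. Read literally, Definition~1 of \cite{RM} would leave the policy with no arm to select.}
\end{definition}

\begin{definition} (Pareto Regret \cite{DN})
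The gap $\Delta_i$ is the infimum of the $\epsilon\ge0$ for which no mean vector dominates $\vec\mu_i+\epsilon$. Equivalently, $\Delta_i=\max_l\min_j(\mu_l^j-\mu_i^j)$. If $N_i(T)$ counts the plays of arm $i$ in $T$ rounds, the regret is
\begin{equation}
R(T)=\sum_{i=1}^K\Delta_i\,\E[N_i(T)].
\end{equation}
\end{definition}

\subsection{Pareto Generic UCB Policy}
Let $d$ be a strong semi-distance KL-dominated function (Appendix~\ref{app:def}), and let $f(t)=t\log^c t$. We allow every $c\ge0$. This covers both the range $c\ge1$ analyzed in \cite{RM} and the value $c=0$ used in its experiments. Let $\hat\mu_{i,n}^j$ be the average of the first $n$ samples of arm $i$ in objective $j$. If arm $i$ has $n$ samples at the start of round $t>K$, its UCB vector $\vec U_i(t)$ has coordinates
\begin{equation}
U_i^j(t)=\sup\{u\in[0,1]: n\,d(\hat\mu_{i,n}^j,u)\le\log f(t)\}.
\label{eq:index}
\end{equation}
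This is the top corner of the confidence box of \cite{RM}, which is defined through $\mathcal D(\vec\mu,\vec\nu)=\max_j d(\mu^j,\nu^j)$.

\begin{algorithm}[t]
\caption{Pareto Generic UCB Policy \cite{RM}, round $t$}
\label{alg:ucb}
\begin{algorithmic}[1]
\If{$t\le K$}
\State Play an arm that has no samples yet.
\Else
\State Compute all $\vec U_i(t)$ from (\ref{eq:index}).
\State Play uniformly from $\{i:\vec U_l(t)\nsucc\vec U_i(t)\ \forall l\}$.
\EndIf
\end{algorithmic}
\end{algorithm}

With $\mathcal A^*$ the set of Pareto optimal arms, \cite[Thm.~1]{RM} asserts that $R(T)$ is at most
\begin{equation}
\sum_{i:\Delta_i>0}\Big(\frac{\log f(T)}{\min_{i^*\in\mathcal A^*}\mathcal D(\vec\mu_i,\vec\mu_{i^*})}+O(\log\log T)\Big)\Delta_i.
\label{eq:printed}
\end{equation}
However, one large coordinate is enough to keep a UCB vector from being dominated. The number of plays is thus governed by the objective with the \emph{smallest} distance.

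For each arm $i$ with $\Delta_i>0$, fix any arm $i^*$ such that $\mu_{i^*}^j>\mu_i^j$ for all $j$. For $0\le\epsilon<\frac12\min_j(\mu_{i^*}^j-\mu_i^j)$, put
\begin{equation}
\kappa_i(\epsilon)=\min_j d(\mu_i^j+\epsilon,\ \mu_{i^*}^j-\epsilon)>0.
\end{equation}

\begin{theorem} (Stationary Regret Bound)
\label{thm:stat}
\textbf{Algorithm~\ref{alg:ucb}} has the following properties.

(a) For each such $i$ and each such $\epsilon>0$, there is a random variable $Y_i\ge1$ with $\E[Y_i]\le D/\epsilon^4$ and, almost surely,
\begin{equation}
N_i(T)\le\frac{\log f(T)}{\kappa_i(\epsilon)}+Y_i\quad\text{for all }T\ge3.
\label{eq:path}
\end{equation}
In particular, $R(T)=O(\log T)$.

(b) Let $d=\kl$, or let $d$ be regular at the points $(\mu_i^j,\mu_{i^*}^j)$. If each minimum $\kappa_i(0)$ is attained by a single objective, then
\begin{equation}
R(T)\le\sum_{i:\Delta_i>0}\Big(\frac{\log f(T)}{\kappa_i(0)}+O(\log\log T)\Big)\Delta_i.
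\label{eq:sharp}
\end{equation}
With ties, (\ref{eq:sharp}) holds with remainder $O(\sqrt{\log T})$.
\end{theorem}

Regularity is defined in Appendix~\ref{app:def}. It holds throughout $(0,1)^2$ whenever $d$ is convex or twice continuously differentiable there. This includes the squared, biquadratic, and Hellinger distances of \cite{UCBoost}. The implied constants depend on the instance, $d$, and $c$. For $D=1$ and $i^*$ a best arm, (\ref{eq:sharp}) is exactly (\ref{eq:printed}).

\section{Piecewise-stationary MoMABs}
Now let the reward distributions change at $\gamma_T$ fixed but unknown breakpoints. \textbf{Algorithm~\ref{alg:cd}} runs Algorithm~\ref{alg:ucb} together with a change detector, which may be any rule based on the observations so far. Its regret $R_{tot}(T)$ is the expected sum of the current gaps of the arms played.

\begin{algorithm}[t]
\caption{Restarted Pareto Generic UCB \cite{RM}}
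\label{alg:cd}
\begin{algorithmic}[1]
\For{each of the $T$ rounds}
\State Play the next round of Algorithm~\ref{alg:ucb}.
\If{the detector raises an alarm}
\State Reset the clock and samples of Algorithm~\ref{alg:ucb}.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A breakpoint is detected by the first alarm at or after it. Its delay is the number of rounds from the breakpoint through that alarm, or through round $T$ if there is none. All other alarms are false. We write $F$ for the number of false alarms and $\E[D_\varDelta]$ for a common upper bound on the expected delays.

\begin{theorem} (Piecewise-stationary Regret Bound)
\label{thm:piece}
Let $G=1+\gamma_T+\E[F]$. For every strong semi-distance KL-dominated $d$ and every detector, Algorithm~\ref{alg:cd} satisfies
\begin{equation}
R_{tot}(T)\le C\,G\log\Big(1+\frac TG\Big)+\gamma_T\E[D_\varDelta].
\label{eq:piece}
\end{equation}
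The constant $C$ depends only on $K$, $D$, $d$, $c$, and the smallest positive gap $\Delta_{\min}$ over all segments.
\end{theorem}

For $1\le\gamma_T+\E[F]\le T/2$, the right side of (\ref{eq:piece}) is
\begin{equation*}
O\Big((\gamma_T+\E[F])\log\frac{T}{\gamma_T+\E[F]}+\gamma_T\E[D_\varDelta]\Big),
\end{equation*}
which is the bound of \cite[Thm.~2]{RM}. The two added ones in (\ref{eq:piece}) only keep the first term from vanishing as $\gamma_T+\E[F]$ approaches $0$ or $T$. Substitution gives the following rates.

\begin{corollary} (Detectors with Logarithmic Delay)
Let $1\le\gamma_T\le T/4$. Suppose that $\E[F]\le\delta T$ and $\E[D_\varDelta]=O(\log\frac1\delta)$. Then $R_{tot}(T)=O(\gamma_T\log T)$ for $\delta=1/T$, and $R_{tot}(T)=O(\gamma_T\log(T/\gamma_T))$ for $\delta=\gamma_T/T$.
\end{corollary}

The delay condition is a real assumption. In \cite{RM} it is taken from the guarantee for the detector of \cite{AMF}. That guarantee counts samples of the changed arm, whereas regret accrues in rounds. The condition cannot simply be dropped, since the worst-case regret with two breakpoints is already of order at least $\sqrt T$ \cite[Sec.~4]{GM}.

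\section{Counterexamples}
\label{sec:counter}
\textbf{Stationary Bound:}
Take two arms with $\mu_1^j=b_j$ and $\mu_2^j=a_j$, where $0<a_j<b_j<1$. Put $d_j=d(a_j,b_j)$. Then (\ref{eq:printed}) asserts that
\begin{equation*}
\E[N_2(T)]\le\frac{\log T}{\max_j d_j}+O(\log\log T).
\end{equation*}
Each case below contradicts this. The three cases account for the minimum, the condition on ties, and the regularity condition in Theorem~\ref{thm:stat}(b).

\begin{proposition} (Necessity of the Corrections)
\label{prop:counter}
Let $c\ge0$.

(i) If $D=2$, $d=\kl$, and $d_1<d_2$, then
\begin{equation*}
\E[N_2(T)]\ge(1-o(1))\frac{\log T}{d_1}.
\end{equation*}

(ii) If $D=2$, $d=\kl$, and $d_1=d_2$, then
\begin{equation*}
\E[N_2(T)]\ge\frac{\log T}{d_1}+\Omega(\sqrt{\log T}).
\end{equation*}

(iii) Let $D=1$. Let $d(p,q)$ equal $\kl(p,q)$ for $p\le a_1$ and $\frac12\kl(p,q)$ for $p>a_1$. This $d$ satisfies Definition~\ref{def:semi}, and
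\begin{equation*}
\liminf_{T\to\infty}\frac{\E[N_2(T)]}{\log T}>\frac1{d_1}.
\end{equation*}
\end{proposition}

For example, take $d=\kl$, $\vec\mu_1=(0.6,0.9)$, and $\vec\mu_2=(0.5,0.1)$. Asymptotically, arm 2 is played about $49\log T$ times, while (\ref{eq:printed}) allows about $0.57\log T$. The error enters in \cite[Lemma~1]{RM}, which treats non-domination as an inequality in every coordinate.

\textbf{Arbitrary Base Policy:}
Theorem~\ref{thm:piece} uses the pathwise bound (\ref{eq:path}). If Algorithm~\ref{alg:ucb} were replaced by another policy, $R(T)=O(\log T)$ alone would not suffice. To see this, take $D=1$, two arms with means $0$ and $1$, and no breakpoints. Let the policy draw an integer $L$ with $\PP\{L\ge s\}=1/s$, play the first arm $L$ times, and then run Algorithm~\ref{alg:ucb}. Its stationary regret is $O(\log T)$.

If the detector fires at every reward $1$, then $R_{tot}(T)\ge T/2$. The times between restarts, capped at $T$, are i.i.d.\ with mean at least $\log T$. Those that begin by round $T$ sum to at most $2T$. Wald's identity gives $\E[F]\le2T/\log T$, so the right side of (\ref{eq:piece}) is $o(T)$.

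\section{Conclusions}
A bound on the last round in which an index is too low controls the regret of Pareto generic UCB. One application gives logarithmic regret along each sample path, and hence the piecewise-stationary theorem of \cite{RM}. A second application gives the corrected stationary theorem with its remainder. The detection delay, measured in rounds, must still be bounded separately for any particular detector and environment.

\appendix
\subsection{Definitions}
\label{app:def}
Let $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

\begin{definition} (Strong Semi-Distance KL-dominated Function \cite{UCBoost})
\label{def:semi}
This is a function $d$ on $[0,1]^2$ with $0\le d\le\kl$ that vanishes exactly on the diagonal. On $\{p\le q\}$, it is required to be nonincreasing in $p$ and nondecreasing in $q$.
\end{definition}

\begin{definition} (Regularity)
The function $d$ is regular at $(a,b)$ if $d(a,b)<\infty$ and there are $\alpha\in\mathbb R$ and $\beta\ge0$ such that, for all $(p,q)$ near $(a,b)$,
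\begin{equation}
d(p,q)\ge d(a,b)-\alpha(p-a)-\beta(p-a)^2-\beta|q-b|.
\label{eq:reg}
\end{equation}
\end{definition}
At an interior point, (\ref{eq:reg}) follows from a supporting plane if $d$ is convex, and from Taylor's formula if $d$ is $C^2$.

\subsection{Inequalities}
We use three textbook facts. Pinsker's inequality is $\kl(p,q)\ge2(p-q)^2$. Next, let $Z_n$ be a random walk whose i.i.d.\ steps lie in an interval of length $r$. Hoeffding's inequality bounds each tail $\PP\{\pm(Z_n-\E Z_n)\ge s\}$, $s\ge0$, by $e^{-2s^2/(nr^2)}$. Wald's identity states that $\E[Z_\tau]=\E[\tau]\E[Z_1]$ for every integrable stopping time $\tau$.

\begin{lemma} (Last Underestimate)
\label{lem:last}
Fix an arm $l$ and $\epsilon>0$. Let $W_\epsilon$ be the supremum of the rounds $t>K$ in which $U_l^j(t)\le\mu_l^j-\epsilon$ for some $j$, or $0$ if there are none. Then $\E[W_\epsilon]\le D/(4\epsilon^4)$.
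\end{lemma}

\begin{IEEEproof}
Fix $j$, and put $\mu=\mu_l^j$ and $x=\mu-\epsilon$. Let $S_n=n\hat\mu_{l,n}^j$ and $B_q(n,k)=\binom nk q^k(1-q)^{n-k}$.

Suppose that $U_l^j(t)\le x$ when the arm has $n$ samples and $S_n=k$. Then $k/n\le x$. Since $d\le\kl$ and $f(t)\ge t$, we have $n\kl(k/n,u)>\log t$ for all $u\in(x,1]$. Letting $u\downarrow x$ shows that $k<nx$ and
\begin{equation*}
t\le e^{n\kl(k/n,x)}=\frac{B_{k/n}(n,k)}{B_x(n,k)}\le\frac1{B_x(n,k)}.
\end{equation*}
So every such $t$ is at most $\sum_n\sum_{k<nx}\mathbf 1\{S_n=k\}/B_x(n,k)$. This sum has expectation
\begin{equation*}
\sum_{n\ge1}\ \sum_{0\le k<nx}\Big(\frac\mu x\Big)^k\Big(\frac{1-\mu}{1-x}\Big)^{n-k}.
\end{equation*}
The summand is nondecreasing in $k$, and at $k=nx$ it equals $e^{-n\kl(x,\mu)}\le e^{-2n\epsilon^2}$. The expectation is therefore at most
\begin{equation*}
\sum_{n\ge1}ne^{-2n\epsilon^2}=\frac1{4\sinh^2(\epsilon^2)}\le\frac1{4\epsilon^4}.
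\end{equation*}
Summing over $j$ completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:stat}}
Write $a_j=\mu_i^j$, $b_j=\mu_{i^*}^j$, and $p_n^j=\hat\mu_{i,n}^j$. Take the variables $W$ of Lemma~\ref{lem:last} for the arm $i^*$. For $n\ge1$, let $t_n\in(n,\infty]$ be the round of the $(n+1)$-th play of arm $i$. Then $N_i(T)\le1+\#\{n:t_n\le T\}$.

\textbf{Part (a):}
Call $n$ \emph{typical} if $n>W_\epsilon$ and $|p_n^j-a_j|\le\epsilon$ for all $j$. For typical $n$ and $0<\eta\le\epsilon$,
\begin{equation}
W_\eta<t_n<\infty\ \Longrightarrow\ \min_j n\,d(p_n^j,b_j-\eta)\le\log f(t_n).
\label{eq:key}
\end{equation}
Indeed, the UCB vector of a played arm is not dominated, so some $j$ satisfies $U_i^j(t_n)\ge U_{i^*}^j(t_n)>b_j-\eta>p_n^j$. Then (\ref{eq:key}) follows from (\ref{eq:index}) and the monotonicity of $d$.

Taking $\eta=\epsilon$ and using $p_n^j\le a_j+\epsilon$ gives
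\begin{equation}
n\,\kappa_i(\epsilon)\le\log f(t_n)\quad\text{for every typical }n.
\label{eq:late}
\end{equation}
Hence (\ref{eq:path}) holds with $Y_i$ equal to one plus the number of atypical $n$. By Lemma~\ref{lem:last}, Hoeffding's inequality, and $\epsilon<\frac12$,
\begin{equation*}
\E[Y_i]\le1+\frac D{4\epsilon^4}+\frac D{\epsilon^2}\le\frac D{\epsilon^4}.
\end{equation*}

\textbf{Part (b):}
Let $d$ be regular at each $(a_j,b_j)$. Fix $\epsilon$ so small that (\ref{eq:reg}) holds for $|p-a_j|,|q-b_j|\le\epsilon$, with constants $\alpha_j$ and a common $\beta$. Define
\begin{equation*}
Z_n^j=n\,d(a_j,b_j)-\alpha_j\,n(p_n^j-a_j).
\end{equation*}
This is a random walk with bounded steps and drift $d(a_j,b_j)\ge\kappa:=\kappa_i(0)$.

Discard $n$ if it is atypical, if $W_{1/n}\ge n^6$, or if $n(p_n^j-a_j)^2>\log n$ for some $j$. The second event has probability $O(n^{-2})$ by Lemma~\ref{lem:last} and Markov's inequality. So does the third, by Hoeffding's inequality. Thus we discard $O(1)$ values in expectation.

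For every remaining $n$ above a deterministic constant, we have $1/n\le\epsilon$, and (\ref{eq:late}) gives $t_n>n^6>W_{1/n}$. If also $t_n\le T$, then (\ref{eq:key}) with $\eta=1/n$ and (\ref{eq:reg}) yield
\begin{equation*}
\min_j Z_n^j\le\log f(T)+\beta\log n+\beta\le\ell.
\end{equation*}
Here $\ell=\log f(T)+O(\log\log T)$ can be taken deterministic, because $n\le\log f(T)/\kappa_i(\epsilon)$ by (\ref{eq:late}). Consequently,
\begin{equation}
\E[N_i(T)]\le O(1)+\sum_{n\ge1}\PP\{\min_jZ_n^j\le\ell\}.
\label{eq:walk}
\end{equation}

Suppose that only $Z^1$ has drift $\kappa$. By Hoeffding's inequality, $\sum_n\PP\{Z_n^j<Z_n^1\}<\infty$ for $j\ne1$. It therefore suffices to count the $n$ with $Z_n^1\le\ell$. Let $\tau$ be the first time that $Z^1$ exceeds $\ell$. Wald's identity for $\min(\tau,m)$, with $m\to\infty$, gives $\kappa\E[\tau]\le\ell+O(1)$. After $\tau$, the expected count is at most $\sum_m\PP\{Z_m^1<0\}=O(1)$. So the sum in (\ref{eq:walk}) is at most $\ell/\kappa+O(1)$, which proves (\ref{eq:sharp}).

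With ties, write $n=\lceil\ell/\kappa\rceil+m$ for $m\ge0$. Hoeffding's inequality gives $\PP\{Z_n^j\le\ell\}\le e^{-\lambda m^2/n}$ for a constant $\lambda>0$. Summing over $m$ and $j$ bounds the sum in (\ref{eq:walk}) by $\ell/\kappa+O(\sqrt\ell)$.

It remains to treat $d=\kl$ with means on the boundary. If all $b_j=1$, then arm $i$ is never played again after its first zero, so $\E[N_i(T)]=O(1)$. Otherwise $\kappa<\infty$, and the proof above applies with two changes. If $b_j=1$, then $\kl\ge\kappa+1$ near $(a_j,b_j)$, and we take $Z_n^j=(\kappa+1)n$. If $a_j=0$ and $b_j<1$, then $p_n^j=0$, so (\ref{eq:reg}) is needed only at $p=0$, where it holds. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:piece}}
For the means of any one segment, apply Theorem~\ref{thm:stat}(a) with $\epsilon=\Delta_{\min}/4$ and with $i^*$ attaining $\Delta_i$. Each interval $[\mu_i^j+\epsilon,\mu_{i^*}^j-\epsilon]$ contains one of the finitely many intervals $[k\epsilon,(k+1)\epsilon]\subset[0,1]$ with integer $k$. Hence $\kappa_i(\epsilon)\ge\min_kd(k\epsilon,(k+1)\epsilon)>0$. Summing (\ref{eq:path}) over the arms, a stationary run loses at most $C_0\log l+Y$ in its first $l$ rounds, simultaneously for all $l\ge1$. Here $Y\ge0$ and $\E[Y]\le C_0$, and $C_0$ depends only on the stated parameters.

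The restarts split the horizon into $M\le1+\gamma_T+F$ epochs, of lengths $l_1,\dots,l_M$. Attach to each round $s$ an independent infinite stationary run with the reward distributions of round $s$, and let $Y^{(s)}$ be its variable $Y$. An epoch that starts at $s$ can be realized by following this run until the next restart or breakpoint. Then $Y^{(s)}$ is independent of the event that an epoch starts at $s$. Every round not covered in this way lies in a detection delay and costs at most $1$. Therefore,
\begin{equation*}
R_{tot}(T)\le C_0\,\E\Big[\sum_{m=1}^M(1+\log l_m)\Big]+\gamma_T\E[D_\varDelta].
\end{equation*}
Put $h=1+T/G$. Since $1+\log l\le\log h+l/h$, the expectation is at most $G\log h+T/h$. Finally, $T/h=G(1-1/h)\le G\log h$. This proves (\ref{eq:piece}) with $C=2C_0$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:counter}}
In all three cases, $(p-q)^2\le d(p,q)\le\kl(p,q)$, and $\E[N_2(T)]=O(\log T)$ by Theorem~\ref{thm:stat}(a). Whenever $\vec U_1(t)\nsucc\vec U_2(t)$, arm 2 is played with probability at least $\frac12$. Hence some deterministic $t\in(T/2,T]$ satisfies $\PP\{\vec U_1(t)\nsucc\vec U_2(t)\}=O(T^{-1}\log T)$.

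Put $n=N_2(t-1)$ and $p_m^j=\hat\mu_{2,m}^j$. Outside an event $\mathcal B$ of probability $O(\log^{-2}T)$, the following hold for all $j$:
\begin{itemize}
\item $U_2^j(t)\le U_1^j(t)$, by the choice of $t$.
\item $n\le\log^3T$, by Markov's inequality.
\item $U_1^j(t)<b_j+T^{-1/4}$. Indeed, arm 1 then has between $T/4$ and $T$ samples. Apply Hoeffding's inequality to each sample size and use $d\ge(p-q)^2$.
\item $m(p_m^j-a_j)^2\le3\log\log T$ for all $m\le\log^3T$, by Hoeffding's inequality and a union bound.
\end{itemize}
By (\ref{eq:index}), the first and third items give, for large $T$,
\begin{equation}
n\,d(p_n^j,b_j+T^{-1/4})>\log(T/2)\quad\text{for all }j.
\label{eq:lower}
\end{equation}
Define
\begin{equation*}
Z_m^j=m\kl(p_m^j,b_j)-m\kl(p_m^j,a_j).
\end{equation*}
This is the log-likelihood ratio of $a_j$ against $b_j$, so it is a random walk with bounded steps and drift $d_j$. We have $\kl(p,a)\le(p-a)^2/(a(1-a))$. Also, $\kl(p,\cdot)$ is Lipschitz near $b_j$, uniformly in $p$. The second and fourth items thus give
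\begin{equation*}
n\kl(p_n^j,b_j+T^{-1/4})\le Z_n^j+O(\log\log T).
\end{equation*}
By (\ref{eq:lower}), outside $\mathcal B$ we have $\min_jZ_n^j>\ell$ for a deterministic $\ell=\log T-O(\log\log T)$. In case (iii), we even have $Z_n^1>2\ell$ if $p_n^1>a_1$.

Let $\tau$ be the first $m$ with $\min_jZ_m^j>\ell$. Then $N_2(T)\ge\tau$ outside $\mathcal B$, and $\E[\tau^2]=O(\ell^2)$ by Hoeffding's inequality. The Cauchy--Schwarz inequality gives $\E[N_2(T)]\ge\E[\tau]-O(1)$.

\textbf{Case (i):}
Wald's identity gives $d_1\E[\tau]=\E[Z_\tau^1]\ge\ell$.

\textbf{Case (ii):}
Wald's identity gives
\begin{equation*}
2d_1\E[\tau]=\E[Z_\tau^1+Z_\tau^2]\ge2\ell+\E|Z_\tau^1-Z_\tau^2|.
\end{equation*}
The steps are bounded, so $\tau\ge m_0$ for a deterministic $m_0=\Omega(\ell)$. The walk $Z^1-Z^2$ is centered, and it has positive variance because the objectives are independent. By optional stopping and Jensen's inequality, the last term is at least $\E|Z_{m_0}^1-Z_{m_0}^2|$. This is $\Omega(\sqrt\ell)$ by the central limit theorem.

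\textbf{Case (iii):}
Let $L=\ell/d_1$. By the strong law of large numbers, $\max_{m\le2L}|Z_m^1-d_1m|=o(L)$ almost surely. So, outside an event of vanishing probability, $n\ge(1-o(1))L$. If in addition $p_m^1>a_1$ for all $m\in[L/2,2L]$, then $n\ge(2-o(1))L$. By Donsker's invariance principle, this additional event has probability at least $\rho-o(1)$. Here $\rho>0$ is the probability that Brownian motion is positive throughout $[\frac12,2]$. Hence $\E[N_2(T)]\ge(1+\rho-o(1))L$. \hfill$\blacksquare$

\end{document}
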